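\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title[MLP and DNNs beat the Euler--Maruyama complexity]{Multilevel Picard approximations and deep neural networks beat the Euler--Maruyama complexity when approximating degenerate semilinear parabolic partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider semilinear Kolmogorov PDEs with a Lipschitz nonlinearity and Lipschitz, possibly degenerate, coefficients. Suppose that neural networks approximate the coefficients to accuracy $\varepsilon$ with $O(\varepsilon^{-r})$ parameters and the terminal condition with $O(\varepsilon^{-r_g})$ parameters. We prove that they then approximate the solution, uniformly on space-time cubes, with $O(\epsilon^{-\gamma-\delta})$ parameters, where $\gamma=\max\{r_g,r+\frac43,2+\frac{2r}3\}$ and $\delta>0$ is arbitrary. All constants are polynomial in the dimension, and the same bound holds for the effort of a multilevel Picard method. For $r=r_g=c\ge2$ this lowers the exponent $6c+4$ of Neufeld and Nguyen to $c+\frac43$, whereas a single Euler--Maruyama path of the required accuracy has exponent $c+2$. The main tool is a randomized scheme for degenerate SDEs with Lipschitz coefficients whose Wasserstein order is arbitrarily close to $\frac34$.
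\end{abstract}
\maketitle

\section{Introduction}

Semilinear parabolic partial differential equations (PDEs) in many variables arise in finance, physics, and stochastic control. An approximation method overcomes the curse of dimensionality if it reaches accuracy $\epsilon$ in dimension $d$ at cost at most $Cd^\eta\epsilon^{-\gamma}$. For Lipschitz data, bounds of this kind are known for multilevel Picard (MLP) approximations and for the size of deep neural networks (DNNs). This paper is about the exponent $\gamma$.

MLP approximations were analyzed for semilinear heat equations in \cite{HJKNW} and for general Lipschitz coefficients in \cite{HJKN}. Neufeld and Nguyen \cite[Theorem 1.1]{NN} obtain $L^{\mathfrak p}$-errors with $\gamma=4+\delta$. Hutzenthaler and Nguyen \cite{HN} let the Euler step size depend on the level, as in multilevel Monte Carlo \cite{Giles}, and reach $\gamma=2+\delta$; their main theorem assumes $C^2$ data. For gradient-dependent heat equations see \cite{BDFJK}. In these works the cost of evaluating a coefficient does not depend on the accuracy.

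For DNNs, polynomial bounds were proved for semilinear heat equations in \cite{HJKN2}, in space-time $L^{\mathfrak p}$-norms in \cite{AJKP}, and for residual networks in \cite{MS}. General coefficients are treated in \cite{CHW} in $L^2$ and in \cite[Theorem 1.4]{NN} in $L^{\mathfrak p}$. The latter result states $\gamma=6c+4+\delta$ if the data have approximating networks of size $cd^c\varepsilon^{-c}$. Uniform estimates for linear equations can be found in \cite{GGJKS,BCLPZ,KK}.

The constructions in \cite{CHW,NN} contain Euler--Maruyama paths, and this limits what any refinement of them can achieve. Under the hypotheses of \cite[Theorem 1.4]{NN}, the Euler scheme has only weak order $\frac12$. For example, let $dX^1=dW$, $dX^2=X^1dW$, $X_0=0$, and $g(x)=|2x_2-x_1^2+1|$. Then $g(X_1)=0$, while the Euler scheme returns $|1-\sum_i(\Delta W_i)^2|$. Hence, if a coefficient of accuracy $\epsilon$ costs $\epsilon^{-r}$, then one path already costs $\epsilon^{-r-2}$.

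Some ways around this are known in special situations. For an expensive \emph{drift}, Jacot \cite{Jacot} avoids the loss by evaluating the accurate approximations only rarely. Higher orders in Wasserstein distance are known for smooth coefficients under nondegeneracy conditions \cite{Davie,AJK}. We know of no such result for degenerate diffusion coefficients which are merely Lipschitz.

\medskip
\noindent Our contributions are as follows.
\begin{enumerate}[(A)]
\item We construct a derivative-free randomized scheme for stochastic differential equations (SDEs) with bounded Lipschitz coefficients. Its Wasserstein order is arbitrarily close to $\frac34$, it needs no ellipticity, and its constants are polynomial in $d$ (Theorem~\ref{t:sde}).
\item We deduce MLP and DNN approximations in which the coefficients contribute the exponent $\max\{r+\frac43,2+\frac{2r}3\}$ (Theorems~\ref{t:mlp} and~\ref{t:dnn}). This is strictly smaller than $r+2$ for every $r>0$. The error is measured uniformly in time and space, and the approximating coefficients need not be Lipschitz.
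\end{enumerate}

\subsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|X\|_p=(\E\|X\|^p)^{1/p}$. We write $y^+=\max\{y,0\}$, and $\pi_R$ clips every coordinate to $[-R,R]$. The semidefinite order is denoted by $\preceq$, and $\W(X,Y)$ is the quadratic Wasserstein distance between the laws of $X$ and $Y$. We use the gluing lemma and the joint convexity of $\W^2$ under mixtures \cite[Chapter 1 and Theorem 4.8]{Villani}. The letters $C,\eta$ denote constants which may change from line to line. They never depend on the dimension, on step sizes, on levels, or on accuracies.

\subsection{MLP approximations with inexact coefficients}

\begin{setting}\label{s:main}
Let $T,\mathbf k>0$, $c\ge1$, $r,r_g\ge0$, and
\[
\gamma=\max\Bigl\{r_g,\ r+\frac43,\ 2+\frac{2r}3\Bigr\}.
\]
Let $f\in C(\R,\R)$. For $d\in\N$, $\varepsilon\in(0,1)$ let $g^d,g^d_\varepsilon\in C(\R^d,\R)$, $\mu^d,\mu^d_\varepsilon\in C(\R^d,\R^d)$, $\sigma^d,\sigma^d_\varepsilon\in C(\R^d,\R^{d\times d})$. Suppose for all $x,y\in\R^d$, $v,w\in\R$ that
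\begin{gather*}
\max\{|f(0)|,|g^d(0)|,\|\mu^d(0)\|,\|\sigma^d(0)\|\}\le cd^c,\qquad |f(v)-f(w)|\le c|v-w|,\\
\max\{\|\mu^d(x)-\mu^d(y)\|,\|\sigma^d(x)-\sigma^d(y)\|\}\le c\|x-y\|,\\
|g^d(x)-g^d(y)|\le c(d+\|x\|+\|y\|)^c\|x-y\|,\\
\max\{|g^d_\varepsilon(x)-g^d(x)|,\|\mu^d_\varepsilon(x)-\mu^d(x)\|,\|\sigma^d_\varepsilon(x)-\sigma^d(x)\|\}\le\varepsilon c(d+\|x\|)^c .
\end{gather*}
Let $u^d$ be the continuous, at most polynomially growing viscosity solution of
\[
\partial_tu^d+\tfrac12\tr\bigl(\sigma^d(\sigma^d)^\top\operatorname{Hess}_xu^d\bigr)+\langle\mu^d,\nabla_xu^d\rangle+f(u^d)=0,\qquad u^d(T,\cdot)=g^d .
\]
\end{setting}

We rely here on \cite[Theorem 1.1]{BHJ}. For Lipschitz $\mu,\sigma,f$ and continuous $g$ of polynomial growth, it states that such a solution $u$ exists and is unique, and that it is the unique continuous solution of polynomial growth of
\begin{equation}\label{e:sfpe}
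u(t,x)=\E[g(X^x_{T-t})]+\int_t^T\E[f(u(s,X^x_{s-t}))]\,ds,
\end{equation}
where $dX^x=\mu(X^x)\,dt+\sigma(X^x)\,dW$ and $X^x_0=x$.

\begin{theorem}\label{t:mlp}
Assume Setting~\ref{s:main} and let $\delta\in(0,1)$, $\mathfrak p\in[2,\infty)$. Charge $cd^c\varepsilon^{-r}$ for an evaluation of $(\mu^d_\varepsilon,\sigma^d_\varepsilon)$, $cd^c\varepsilon^{-r_g}$ for one of $g^d_\varepsilon$, and $cd^c$ for one of $f$, for an arithmetic operation, or for a random draw. Then there are $C,\eta$ such that for all $d\in\N$, $\epsilon\in(0,1)$ there is a random field $\mathcal U$, given by medians of the MLP approximations \eqref{e:mlp} below, with
\[
\Bigl\|\sup_{t\in[0,T],\,x\in[-\mathbf k,\mathbf k]^d}|\mathcal U(t,x)-u^d(t,x)|\Bigr\|_{\mathfrak p}\le\epsilon,
\]
and each value of $\mathcal U$ is computed with effort at most $Cd^\eta\epsilon^{-\gamma-\delta}$.
\end{theorem}

The random draws are uniform, Gaussian, or taken from the explicit law in the proof of Lemma~\ref{l:quad}, which does not depend on the data. The situation of \cite[Theorem 1.1]{NN} is $r=r_g=0$. There we recover the exponent $2+\delta$ of \cite{HN}, with the supremum inside the norm. The new exponents occur for $r>0$, which is the case needed for DNNs.

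\subsection{A mathematical framework for DNNs}

\begin{setting}\label{s:dnn}
Let $a\in C(\R,\R)$. Let $\mathbf N$ consist of all tuples $\Phi=(A_1,\dots,A_{H+1})$ of affine maps $A_i\colon\R^{k_{i-1}}\to\R^{k_i}$, where $H,k_0,\dots,k_{H+1}\in\N$. With $a$ acting componentwise, put
\[
\mathcal R(\Phi)=A_{H+1}\circ a\circ A_H\circ\dots\circ a\circ A_1,\qquad \mathcal P(\Phi)=\sum_{i=1}^{H+1}k_i(k_{i-1}+1).
\]
Suppose that $a$ has a nonzero derivative at some point, and that $y\mapsto y^+$ is a locally uniform limit of realizations of networks with fixed layer dimensions.
\end{setting}

As in \cite{NN}, zero weights are counted. The activations of \cite{NN} are covered. Indeed, for $a(y)=\max\{y,\alpha y\}$ with $\alpha\in[0,\infty)\setminus\{1\}$, the function $y^+$ is a linear combination of $a(y)$ and $a(-y)$, and for softplus we have $a(\nu y)/\nu\to y^+$. By \cite[Theorem 1]{ZLZ}, the setting also includes tanh, the sigmoid, GELU, and SiLU.

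\subsection{DNNs beat the Euler--Maruyama complexity}

\begin{theorem}\label{t:dnn}
Assume Settings~\ref{s:main} and~\ref{s:dnn}. Suppose that every entry of $\mu^d_\varepsilon$ and $\sigma^d_\varepsilon$ is realized by a network with at most $cd^c\varepsilon^{-r}$ parameters, and $g^d_\varepsilon$ by one with at most $cd^c\varepsilon^{-r_g}$ parameters. Then for every $\delta\in(0,1)$ there are $C,\eta$ such that for all $d\in\N$, $\epsilon\in(0,1)$ some $\Psi\in\mathbf N$ satisfies
\[
\mathcal P(\Psi)\le Cd^\eta\epsilon^{-\gamma-\delta}\qquad\text{and}\qquad
\sup_{t\in[0,T],\,x\in[-\mathbf k,\mathbf k]^d}|(\mathcal R(\Psi))(t,x)-u^d(t,x)|\le\epsilon .
\]
\end{theorem}

Suppose that the hypotheses of \cite[Theorem 1.4]{NN} hold with constant $c_0$, including the Lipschitz continuity of $f$ used in its proof. Letting $\varepsilon\to0$ in their bounds shows that our hypotheses hold with $r=r_g=c_0$ and a larger $c$. The exponent $6c_0+4$ is therefore replaced by $\max\{c_0+\frac43,2+\frac23c_0\}$, and the $L^{\mathfrak p}$-error at time $0$ by the uniform error in time and space.

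Since $u^d(T,\cdot)=g^d$, no exponent below the best one for $g^d$ is possible. In contrast to \cite{NN}, our $\eta$ depends on $\delta$. As in \cite{NN}, the size of the weights is not bounded.

\subsection{Sketch of the proofs}
Up to higher-order terms, the defect of an Euler step of length $\tau$ is an It\^o integral of size $\tau$. We replace it by a weighted sum of few values of $\sigma$. This sum has almost the same second moments as the integral and almost the same conditional mean given the Brownian increment (Lemma~\ref{l:quad}). It comes from a Hermite regression computed by the randomized Kaczmarz iteration, whose stationary noise has exactly the variance that the regression leaves unexplained.

We then condition on the Brownian increments in a block of $\tau^{-1/2}$ steps. The true and the simulated defects become sums of independent vectors, and a central limit theorem which tolerates degenerate covariances couples the two sums up to about $\tau$. The errors of the $\tau^{-1/2}$ blocks add in mean square, which gives $\tau^{3/4}$. The idea of replacing iterated integrals by variables with matching moments and coupling their sums is due to Davie \cite{Davie}.

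Because the quadrature is linear and contracts $L^2$, the scheme is stable under perturbations of the coefficients. We can thus stop refining the time step at $\tau\approx\epsilon^{4/3}$ and refine only the coefficients on the remaining MLP levels.

Section~\ref{sec:sde} treats the SDE scheme, and Section~\ref{sec:mlp} proves Theorem~\ref{t:mlp}. Section~\ref{sec:dnn} converts MLP approximations into networks, and Section~\ref{sec:pde} proves Theorem~\ref{t:dnn}.

\subsection{Future works}
We do not claim that the order $\frac34$ or the exponent $\gamma$ is optimal. An equally stable scheme of order $1$ would give $\max\{r_g,r+1,2+\frac r2\}$. Whether $\max\{r_g,r,2\}$ can be reached is left open.

\section{Approximations of degenerate SDEs}\label{sec:sde}

\subsection{A quadrature rule for It\^o integrals}
The iteration \eqref{e:kacz} below is the randomized Kaczmarz method of \cite{SV}, and its sampling density is that of optimal weighted least squares \cite{CM}.

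\begin{lemma}\label{l:quad}
Let $d,k\in\N$, $\vartheta\in(0,\frac12]$, and let $B$ be a standard Brownian motion in $\R^d$. There are $N\le C_kd^k\vartheta^{-3/k}$, $\varrho\in[1-\vartheta^2,1]$, and random vectors $Z_1,V_1,\dots,Z_N,V_N$ in $\R^d$, built from $B$ and independent auxiliary variables, with the following properties. For every bounded continuous $\phi\colon\R^d\to\R^{d\times d}$, the vectors
\[
I(\phi)=\int_0^1\phi(B_s)\,dB_s,\qquad Q(\phi)=\sum_{j=1}^N\phi(Z_j)V_j
\]
satisfy
\begin{enumerate}[(i)]
\item $\E[Q(\phi)]=0$ and $\E[Q(\phi)Q(\phi)^\top]=\varrho\,\E[I(\phi)I(\phi)^\top]$,
\item $\bigl\|\E[Q(\phi)-I(\phi)\mid B_1]\bigr\|_2\le3\vartheta\sup\|\phi\|$.
\end{enumerate}
Moreover, $\|Z_j\|_p+\|V_j\|_p\le C_{k,p}d^{k/2}$ for all $j$ and $p\in[2,\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:quad}]
\emph{Step 1: one interval.} Let $H=(H_\alpha)_{1\le|\alpha|\le k}$ be the column of orthonormal Hermite polynomials on $\R^d$ of degrees $1,\dots,k$. Its length is $P\le(d+1)^k$. With $h_\alpha(s,w)=\E[H_\alpha(w+B_{1-s})]$, It\^o's formula gives $H_\alpha(B_1)=\int_0^1\langle\nabla h_\alpha(s,B_s),dB_s\rangle$.

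On $[0,1]\times\R^d\times\{1,\dots,d\}$ let $\nu$ be the product of $ds\,\mathbb P(B_s\in dw)$ and counting measure, and put
\[
\psi(s,w,i)=(\partial_ih_\alpha(s,w))_\alpha\in\R^P,\qquad y(s,w,i)=\phi(w)e_i\in\R^d .
\]
The polynomials of degree one show that $\|\psi\|\ge1$. By the It\^o isometry,
\[
\int\psi\psi^\top d\nu=\mathrm{Id},\qquad\int y\psi^\top d\nu=\E[I(\phi)H(B_1)^\top],\qquad\int yy^\top d\nu=\E[I(\phi)I(\phi)^\top].
\]

Let $l^*=\lceil P\ln\vartheta^{-2}\rceil$. Draw $(s_l,w_l,i_l)$, $l\le l^*$, independently from the probability measure $P^{-1}\|\psi\|^2d\nu$, and let $\psi_l,y_l$ be the values of $\psi,y$ at these points. With $\Pi_l=\psi_l\psi_l^\top/\|\psi_l\|^2$, define $d\times P$ matrices by $K_0=0$ and
\begin{equation}\label{e:kacz}
K_l=K_{l-1}(\mathrm{Id}-\Pi_l)+\frac{y_l\psi_l^\top}{\|\psi_l\|^2}.
\end{equation}
Since $(\mathrm{Id}-\Pi_l)\psi_l=0$, we have
\[
K_lK_l^\top=K_{l-1}(\mathrm{Id}-\Pi_l)K_{l-1}^\top+\frac{y_ly_l^\top}{\|\psi_l\|^2}.
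\]
Take expectations in both recursions and use $\E[\Pi_l]=\mathrm{Id}/P$. For $K(\phi)=K_{l^*}$ and $\varrho=1-(1-1/P)^{l^*}\ge1-\vartheta^2$ this yields
\begin{equation}\label{e:kmom}
\E[K(\phi)]=\varrho\,\E[I(\phi)H(B_1)^\top],\qquad\E[K(\phi)K(\phi)^\top]=\varrho\,\E[I(\phi)I(\phi)^\top].
\end{equation}
Unrolling \eqref{e:kacz} gives $K(\phi)=\sum_l\phi(w_l)e_{i_l}v_l^\top$, where the $v_l$ do not depend on $\phi$ and $\|v_l\|\le1$.

\emph{Step 2: a geometric mesh.} Let $q=1-\vartheta^{2/k}$ and $J=1+\lceil\vartheta^{-2/k}\ln\vartheta^{-2}\rceil$. Put $t_j=1-q^j$ for $0\le j<J$ and $t_J=1$. Let $\Delta_j=t_j-t_{j-1}$, so that $\Delta_J\le\vartheta^2$, and let $G_j=\Delta_j^{-1/2}(B_{t_j}-B_{t_{j-1}})$. With copies $K^j$ of $K$ which are independent of each other and of $B$, define
\[
Q(\phi)=\sum_{j=1}^J\sqrt{\Delta_j}\;K^j\bigl(\phi(B_{t_{j-1}}+\sqrt{\Delta_j}\,\cdot\,)\bigr)H(G_j).
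\]
This has the required form with $N=Jl^*\le C_kd^k\vartheta^{-3/k}$.

Each $H_\alpha$ depends on at most $k$ coordinates. Hence $\|H(G_j)\|_p\le C_{k,p}\sqrt P$ and
\[
\E\|w_l\|^p=\frac1P\sum_\alpha\int_0^1\E\bigl[\|B_s\|^p\|\nabla h_\alpha(s,B_s)\|^2\bigr]ds\le C_{k,p}d^{p/2},
\]
which gives the moment bounds. The summands of $Q(\phi)$ are martingale differences and $\E[H(G_j)H(G_j)^\top]=\mathrm{Id}$. So (i) follows from \eqref{e:kmom}, applied conditionally on $B_{t_{j-1}}$.

\emph{Step 3: the conditional mean.} Let $(\mathcal F_t)$ be the filtration of $B$. The spaces
\[
\Bigl\{\sum_{1\le|\alpha|\le k}\xi_\alpha H_\alpha(G_j)\colon\xi_\alpha\in L^2(\mathcal F_{t_{j-1}})\Bigr\},\qquad j=1,\dots,J,
\]
are closed and mutually orthogonal. Let $\mathsf P$ be the orthogonal projection onto their sum. The first identity in \eqref{e:kmom} says that $\E[Q(\phi)\mid B]=\varrho\,\mathsf PI(\phi)$.

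We claim that for every square integrable function $F$ of $B_1$, the variable $F'=\E[F\mid\mathcal F_{t_{J-1}}]-\E F$ satisfies
\begin{equation}\label{e:chaos}
\|(1-\mathsf P)F'\|_2\le\vartheta\|F\|_2 .
\end{equation}
The $\ell$-th Wiener chaos kernel of $F$ is constant on $[0,1]^\ell$, and for $\ell\ge1$ that of $F'$ is its restriction to $[0,t_{J-1}]^\ell$. Split this cube according to the last mesh interval $j$ which contains one of the $\ell$ time variables, and the number $\ell'$ of variables in that interval. Each piece of the multiple integral is a combination of Hermite polynomials of degree $\ell'$ in $G_j$ with $\mathcal F_{t_{j-1}}$-measurable coefficients. So the pieces with $\ell'\le k$ lie in the range of $\mathsf P$.

It remains to bound the volume of the set where $\ell'>k$. Let $\xi_1\le\dots\le\xi_\ell$ be the ordered distances from $1$ of $\ell>k$ independent uniform points. On that set we have $\xi_1\ge q\xi_{k+1}$. Given $\xi_{k+1}$, the $k$ smaller distances form an ordered uniform sample on $[0,\xi_{k+1}]$. Hence the volume is at most $(1-q)^k=\vartheta^2$. Summing over the orthogonal chaoses proves \eqref{e:chaos}.

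Now split $I(\phi)=I'+I''$ at time $t_{J-1}$. Then $\|I''\|_2\le\vartheta\sup\|\phi\|$. The vector $(1-\mathsf P)I'$ is centered and $\mathcal F_{t_{J-1}}$-measurable, so $\E[F\,(1-\mathsf P)I']=\E[I'\,(1-\mathsf P)F']$. By \eqref{e:chaos} and duality in each component, $\|\E[(1-\mathsf P)I'\mid B_1]\|_2\le\vartheta\|I'\|_2$. Item (ii) follows from
\[
\varrho\,\mathsf PI(\phi)-I(\phi)=(\varrho-1)\mathsf PI(\phi)-(1-\mathsf P)I'-(1-\mathsf P)I''.\qedhere
\]
\end{proof}

\subsection{A central limit theorem with degenerate covariances}
Lemma~\ref{l:clt} and inequality \eqref{e:sqrt} follow the martingale embedding method of Eldan, Mikulincer, and Zhai \cite{EMZ}. The determinant argument in Lemma~\ref{l:cov} is familiar from stochastic regression \cite{LW}.

\begin{lemma}\label{l:cov}
Let $p\ge2$, and let $\Sigma_1,\dots,\Sigma_n$ be random positive semidefinite $d\times d$ matrices adapted to a filtration $(\G_i)$, with $M=(\sum_i\E[(\tr\Sigma_i)^p])^{1/p}<\infty$. Put $\Sigma_i'=\E[\Sigma_i\mid\G_{i-1}]$. Then
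\[
\E\Bigl\|\Bigl(\sum_i\Sigma_i\Bigr)^{1/2}-\Bigl(\sum_i\Sigma_i'\Bigr)^{1/2}\Bigr\|^2\le3dM(3+\ln(1+n)).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:cov}]
We may assume $M>0$. Let $S_i=\sum_{j\le i}(\Sigma_j-\Sigma_j')$ and $A_i=M\,\mathrm{Id}+\sum_{j\le i}\Sigma_j'$. The process $S$ is a martingale, and $A$ is predictable and increasing. Therefore
\[
\E\tr(S_iA_i^{-1}S_i)\le\E\tr(S_{i-1}A_{i-1}^{-1}S_{i-1})+\E\tr(A_i^{-1}\Sigma_i^2).
\]
Distinguishing whether $\tr\Sigma_i\le M$, we get $\Sigma_i^2\preceq M\Sigma_i+M^{2-p}(\tr\Sigma_i)^p\,\mathrm{Id}$. Concavity of $\ln\det$ gives $\tr(A_i^{-1}\Sigma_i')\le\ln\det A_i-\ln\det A_{i-1}$. With Jensen's inequality and $\E\tr\Sigma_i\le M$ we obtain
\[
\E\tr(S_nA_n^{-1}S_n)\le M\,\E\ln\det(A_n/M)+dM\le dM(1+\ln(1+n)).
\]

For positive definite $A,\tilde A$ we have
\begin{equation}\label{e:sqrt}
\|\tilde A^{1/2}-A^{1/2}\|\le\|(\tilde A-A)A^{-1/2}\|.
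\end{equation}
Indeed, with $E=\tilde A^{1/2}-A^{1/2}$ the matrix on the right is $E+\tilde A^{1/2}EA^{-1/2}$, and these two terms have nonnegative inner product. Apply \eqref{e:sqrt} to $A_n$ and $A_n+S_n$. Removing $M\,\mathrm{Id}$ changes each of the two square roots by at most $\sqrt{dM}$, and the claim follows.
\end{proof}

\begin{lemma}\label{l:clt}
Let $p\ge2$, and let $R_1,\dots,R_n$ be independent centered vectors in $\R^d$ with $M=(\sum_i\E\|R_i\|^{4p})^{1/(2p)}<\infty$. Let $G$ be centered Gaussian with the covariance of $\sum_iR_i$. Then
\[
\W\Bigl(\sum_iR_i,G\Bigr)^2\le C_pd^2n^{1/(2p)}\ln(1+n)\,M .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:clt}]
Take independent Brownian motions $B^i$, independent of the $R_i$. Let $\mathcal Y^i$ be the filtration of $(tR_i+B^i_t)_{t\ge0}$ and let $\Gamma^i_t=\operatorname{Cov}(R_i\mid\mathcal Y^i_t)$. The filtering equation \cite[Theorem 8.1]{LS} states that $\E[R_i\mid\mathcal Y^i_t]=\int_0^t\Gamma^i_s\,d\beta^i_s$, where $\beta^i$ is the innovation Brownian motion. Comparing the conditional mean with the estimators $0$ and $R_i+B^i_t/t$ gives
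\begin{equation}\label{e:gamma}
\tr\Gamma^i_t\le\min\bigl\{\E[\|R_i\|^2\mid\mathcal Y^i_t],\ \E[\|B^i_t/t\|^2\mid\mathcal Y^i_t]\bigr\}.
\end{equation}
In particular $R_i=\int_0^\infty\Gamma^i_t\,d\beta^i_t$.

Let $A_t=\sum_i(\Gamma^i_t)^2$. On an extension of the probability space we have $\sum_iR_i=\int_0^\infty A_t^{1/2}d\beta_t$ for a Brownian motion $\beta$, and $\int_0^\infty(\E A_t)^{1/2}d\beta_t$ has the law of $G$. Apply Lemma~\ref{l:cov} to the independent matrices $(\Gamma^i_t)^2$ and use \eqref{e:gamma}. The squared distance is then at most
\[
\int_0^\infty\E\|A_t^{1/2}-(\E A_t)^{1/2}\|^2dt\le Cd\ln(1+n)\int_0^\infty\min\bigl\{M^2,\ n^{1/p}(C_pd/t)^2\bigr\}dt .
\]
The last integral equals $2C_pd\,n^{1/(2p)}M$.
\end{proof}

\subsection{Error bounds for the scheme}

\begin{setting}\label{s:sde}
Let $d\in\N$, $L\ge1$, $\kappa\in(0,\frac18]$, $\tau\in(0,\frac12]$. Let $\mu\colon\R^d\to\R^d$ and $\sigma\colon\R^d\to\R^{d\times d}$ be $L$-Lipschitz and bounded by $L$. For $\varepsilon\in(0,1]$ let $\mu_\varepsilon,\sigma_\varepsilon$ be continuous and uniformly within $\varepsilon$ of $\mu,\sigma$. Let $X^x$ and $W$ be as in \eqref{e:sfpe}, and put $B_s=\tau^{-1/2}W_{\tau s}$ for $s\in[0,1]$.

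Let $Q$ be the rule of Lemma~\ref{l:quad} with $k=\lceil18/\kappa\rceil$ and $\vartheta=\tau^3$, so that $N\le Cd^k\tau^{-\kappa/2}$. Let $Z$ be independent of $(B,Q)$ with law $\int_0^1\mathbb P(B_s\in\cdot\,)\,ds$. Define
\begin{gather*}
\phi_x(w)=\sigma(x+\sqrt\tau\,\sigma(x)w)-\sigma(x),\\
F^0(x)=x+\tau\mu(x+\sqrt\tau\,\sigma(x)Z)+\sqrt\tau\,\sigma(x)B_1,\\
\bar F(x)=F^0(x)+\sqrt\tau\,I(\phi_x),\qquad\hat F(x)=F^0(x)+\sqrt\tau\,Q(\phi_x).
\end{gather*}
Let $(B^i,Z^i,F^0_i,\bar F_i,\hat F_i)$ be formed in the same way from the increments of $W$ on $[(i-1)\tau,i\tau]$ and fresh auxiliary variables. The scheme is given by $\hat X^x_0=x$ and
\[
\hat X^x_{i\tau}=\hat F_i(\hat X^x_{(i-1)\tau}),\qquad
\hat X^x_t=\hat X^x_{i\tau}+\sigma(\hat X^x_{i\tau})(W_t-W_{i\tau})\quad\text{for }i\tau<t<(i+1)\tau .
\]
Replacing $(\mu,\sigma)$ by $(\mu_\varepsilon,\sigma_\varepsilon)$ and keeping all random variables defines $\hat F^\varepsilon$ and $\hat X^{x,\varepsilon}$.
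\end{setting}

We call two random maps $F,F'$ on the same probability space \emph{$(h,\rho)$-close} if for all $x,y$ the vector $\Delta=(F(x)-x)-(F'(y)-y)$ satisfies
\begin{equation}\label{e:close}
\|\E\Delta\|\le Ch(\|x-y\|+\rho),\qquad\|\Delta\|_2\le C\sqrt h\,(\|x-y\|+\rho),
\end{equation}
where $C$ depends only on $L$. The next lemma is the usual passage from local to global mean-square errors.

\begin{lemma}\label{l:close}
Let $nh\le1$. The bounds \eqref{e:close} imply
\begin{equation}\label{e:onestep}
\|x-y+\Delta\|_2^2\le(1+Ch)\|x-y\|^2+Ch\rho^2 .
\end{equation}
If $F,F'$ are $(h,\rho)$-close, then the compositions of $n$ independent copies of this pair are $(nh,\rho)$-close.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:close}]
Expanding the square gives \eqref{e:onestep}. By iteration, the difference $e_i$ of the two chains satisfies $\|e_i\|_2\le C(\|x-y\|+\rho)$ for $i\le n$. Split the increments $\Delta_i$ into their conditional means and martingale differences. This gives
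\begin{equation}\label{e:sum}
\Bigl\|\E\sum_{i\le n}\Delta_i\Bigr\|\le Cnh\bigl(\max_{i<n}\|e_i\|_2+\rho\bigr),\qquad
\Bigl\|\sum_{i\le n}\Delta_i\Bigr\|_2\le C\sqrt{nh}\,\bigl(\max_{i<n}\|e_i\|_2+\rho\bigr),
\end{equation}
which proves the second claim.
\end{proof}

\begin{lemma}\label{l:local}
Assume Setting~\ref{s:sde}. Then:
\begin{enumerate}[(i)]
\item Each of $F^0$, $\bar F$, $\hat F$, and $x\mapsto X^x_\tau$ is $(\tau,0)$-close to itself.
\item The map $\hat F^\varepsilon$ is $(\tau,\varepsilon)$-close to $\hat F$.
\item The maps $\bar F$ and $\hat F$ are $(\tau,\sqrt\tau)$-close to $F^0$.
\item The map $\bar F$ is $(\tau,\tau)$-close to $x\mapsto X^x_\tau$.
\item For $h\le1$, the Euler step $x+h\mu_\varepsilon(x)+\sigma_\varepsilon(x)W_h$ is $(h,\sqrt h+\varepsilon)$-close to $x\mapsto X^x_h$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:local}]
Both $I$ and $Q$ are linear and centered, and
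\[
\|Q(\phi)\|_2^2\le\|I(\phi)\|_2^2=\E\|\phi(Z)\|^2 .
\]
Also $\|AZ\|_2\le\|A\|$ for every matrix $A$. If $\phi^\varepsilon_y$ is formed with $\sigma_\varepsilon$, then
\[
\|\phi_x(w)-\phi^\varepsilon_y(w)\|\le2\varepsilon+2L\|x-y\|+L\sqrt\tau\,\|(\sigma(x)-\sigma_\varepsilon(y))w\|.
\]
The drift term is estimated in the same way, and $\varepsilon=0$ is allowed. This proves (ii), and (i) for the first three maps. For the exact solution use $\|X^x_s-X^y_s\|_2\le C\|x-y\|$.

By (i), which holds for the exact solution with any step size, it suffices to check the other items for $x=y$. Item (iii) follows from $\|\phi_x(Z)\|_2\le L^2\sqrt\tau$. The It\^o isometry gives
\begin{equation}\label{e:short}
\|X^x_s-x\|_2\le C\sqrt s,\qquad\|X^x_s-x-\sigma(x)W_s\|_2\le Cs\qquad(s\le1).
\end{equation}
The first bound yields (v). Finally,
\begin{align*}
\bar F(x)-X^x_\tau&=\int_0^\tau\bigl[\mu(x+\sqrt\tau\sigma(x)Z)-\mu(X^x_s)\bigr]ds\\
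&\quad+\int_0^\tau\bigl[\sigma(x+\sigma(x)W_s)-\sigma(X^x_s)\bigr]dW_s .
\end{align*}
By \eqref{e:short}, its $L^2$-norm is at most $C\tau^{3/2}$. By the choice of $Z$, its mean equals $\int_0^\tau\E[\mu(x+\sigma(x)W_s)-\mu(X^x_s)]\,ds$, which has norm at most $C\tau^2$. This is (iv).
\end{proof}

\begin{theorem}[Wasserstein order $\frac34$]\label{t:sde}
Assume Setting~\ref{s:sde}. There are $C,\eta$, depending only on $L$ and $\kappa$, such that for all $t\in[0,1]$, $x\in\R^d$, $\varepsilon\in(0,1]$,
\begin{enumerate}[(i)]
\item $\|\hat X^x_t-X^x_t\|_2\le C\sqrt\tau$ and $\|\hat X^{x,\varepsilon}_t-\hat X^x_t\|_2\le C\varepsilon$,
\item $\W(\hat X^x_t,X^x_t)\le Cd^\eta\tau^{3/4-\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:sde}]
The final partial step $y\mapsto y+\sigma(y)(W_t-W_{i\tau})$ is Lipschitz in $L^2$. It is within $C\tau$ of the exact solution by \eqref{e:short}, and it changes by at most $\varepsilon$ when $\sigma$ is replaced by $\sigma_\varepsilon$. We may therefore assume $t\in\tau\Z$.

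Item (i) now follows from Lemmas~\ref{l:close} and~\ref{l:local}. The same lemmas show that the chain generated by $\bar F$ is within $C\tau$ of $X^x$ in $L^2$. It remains to compare the laws of the chains generated by $\bar F$ and $\hat F$.

\emph{Step 1: freezing the defects in a block.} Let $n\le\tau^{-1/2}$. Let $Y^0_i,\bar Y_i,\hat Y_i$, $i\le n$, be the chains generated by $F^0,\bar F,\hat F$ from the same point. Lemma~\ref{l:close} and Lemma~\ref{l:local}(iii) give
\begin{equation}\label{e:near}
\|\bar Y_i-Y^0_i\|_2+\|\hat Y_i-Y^0_i\|_2\le C\sqrt{n\tau}\,\sqrt\tau\le C\tau^{3/4}.
\end{equation}
Define the centered defects $\bar D_i=(\bar F_i-F^0_i)(Y^0_{i-1})$ and $\hat D_i=(\hat F_i-F^0_i)(Y^0_{i-1})$. Then
\[
\bar Y_n=Y^0_n+\sum_{i\le n}\bar D_i+\bar E,\qquad
\bar E=\sum_{i\le n}\bigl[(\bar F_i-\mathrm{id})(\bar Y_{i-1})-(\bar F_i-\mathrm{id})(Y^0_{i-1})\bigr],
\]
and likewise with hats. By Lemma~\ref{l:local}(i), the argument for \eqref{e:sum} applies with $\rho=0$. Together with \eqref{e:near} it yields
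\begin{equation}\label{e:rem}
\|\bar E\|_2+\|\hat E\|_2\le C\tau,\qquad\|\E\bar Y_n-\E\hat Y_n\|\le\|\E\bar E\|+\|\E\hat E\|\le C\tau^{5/4}.
\end{equation}

\emph{Step 2: coupling the sums of defects.} Let $\G_i$ be generated by $(B^j_1,Z^j)_{j\le i}$. The chain $Y^0$ is adapted to $(\G_i)$. Conditionally on $\G_n$, the $\bar D_i$ are therefore independent, and so are the $\hat D_i$. Their conditional means $\bar{\mathfrak m}_i,\hat{\mathfrak m}_i$ and conditional covariances $\bar\Sigma_i,\hat\Sigma_i$ are $\G_i$-measurable. We have
\[
\bar\Sigma_i':=\E[\bar\Sigma_i\mid\G_{i-1}]=\E[\bar D_i\bar D_i^\top\mid\G_{i-1}]-\E[\bar{\mathfrak m}_i\bar{\mathfrak m}_i^\top\mid\G_{i-1}],
\]
and likewise for $\hat\Sigma_i'$. Apply Lemma~\ref{l:quad} conditionally on $\G_{i-1}$, using $\sup\|\phi_x\|\le2L$. It gives $\|\bar{\mathfrak m}_i-\hat{\mathfrak m}_i\|_2\le C\tau^3$ and, almost surely, $\|\bar\Sigma_i'-\hat\Sigma_i'\|\le C\tau^3$. The matrix square root is $\frac12$-H\"older with constant $1$ in operator norm. Hence
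\begin{equation}\label{e:match}
\Bigl\|\sum_i(\bar{\mathfrak m}_i-\hat{\mathfrak m}_i)\Bigr\|_2\le C\tau,\qquad
\Bigl\|\Bigl(\sum_i\bar\Sigma_i'\Bigr)^{1/2}-\Bigl(\sum_i\hat\Sigma_i'\Bigr)^{1/2}\Bigr\|\le C\sqrt d\,\tau .
\end{equation}

Let $p=1/\kappa$. The bound $\|\phi_x(w)\|\le L^2\sqrt\tau\|w\|$, the Burkholder--Davis--Gundy inequality, and the moment bounds of Lemma~\ref{l:quad} give
\[
\|\bar D_i\|_{4p}+\|\hat D_i\|_{4p}\le Cd^\eta N\tau\le Cd^\eta\tau^{1-\kappa/2}.
\]
Note also that $n^{1/p}\ln(1+n)\le C\tau^{-\kappa}$.

We now compare conditional laws given $\G_n$. By Lemma~\ref{l:clt}, the law of $\sum_i(\bar D_i-\bar{\mathfrak m}_i)$ may be replaced by $\mathcal N(0,\sum_i\bar\Sigma_i)$. By Lemma~\ref{l:cov}, this may in turn be replaced by $\mathcal N(0,\sum_i\bar\Sigma_i')$. By Jensen's inequality and the last two bounds, each replacement costs at most $Cd^\eta\tau^{2-2\kappa}$ in expected squared Wasserstein distance. The same holds with hats, and \eqref{e:match} compares the remaining means and Gaussian laws. Since $Y^0_n$ is $\G_n$-measurable, convexity of $\W^2$ and \eqref{e:rem} give
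\begin{equation}\label{e:block}
\W(\bar Y_n,\hat Y_n)\le Cd^\eta\tau^{1-\kappa}.
\end{equation}

\emph{Step 3: joining the blocks.} Put $h=\sqrt\tau$ and $\rho=Cd^\eta\tau^{3/4-\kappa}$, and indicate starting points by superscripts. By \eqref{e:rem}, \eqref{e:block}, and the gluing lemma, an extension of the probability space carries a vector $Y$ with the law of $\hat Y^y_n$ such that
\[
\|Y-\bar Y^y_n\|_2\le\rho\sqrt h,\qquad\|\E[Y-\bar Y^y_n]\|\le\rho h .
\]
The map $x\mapsto\bar Y^x_n$ is $(n\tau,0)$-close to itself, and $n\tau\le h$. Thus $\Delta=(\bar Y^x_n-x)-(Y-y)$ satisfies \eqref{e:close}, and \eqref{e:onestep} gives
\[
\W(\bar Y^x_n,\hat Y^y_n)^2\le(1+Ch)\|x-y\|^2+Ch\rho^2 ,
\]
where $C$ depends only on $L$. By convexity, this extends to random starting points, with $\|x-y\|$ replaced by their Wasserstein distance. The interval $[0,t]$ consists of at most $3/h$ blocks. Iterating, we obtain the bound $C\rho$, which proves (ii).
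\end{proof}

\section{MLP approximations}\label{sec:mlp}

We first record a comparison estimate. Let $u,\tilde u$ solve \eqref{e:sfpe} with the same $L$-Lipschitz $f$ and with data $(g,X)$ and $(\tilde g,\tilde X)$, driven by the same Brownian motion. By the Markov property,
\[
u(s,X^x_{s-t})=\E\Bigl[g(X^x_{T-t})+\int_s^Tf(u(v,X^x_{v-t}))\,dv\Bigm|(W_v)_{v\le s-t}\Bigr].
\]
Gronwall's inequality for $s\mapsto\E|u(s,X^x_{s-t})-\tilde u(s,\tilde X^y_{s-t})|$ therefore gives
\begin{equation}\label{e:comp}
|u(t,x)-\tilde u(t,y)|\le e^{LT}\,\E|g(X^x_{T-t})-\tilde g(\tilde X^y_{T-t})|.
\end{equation}

\subsection{Error bounds for MLP approximations with bounded data}
The recursion below has the form used in \cite{HN}. What is new is the choice of the forward processes.

\begin{setting}\label{s:mlp}
Let $\kappa\in(0,\frac18]$, $m=\lceil3^{1/\kappa}\rceil$, $n\in\N$, $n^*=\lceil2n/3\rceil$, and $\varepsilon_\ell=m^{-\ell/2}$. Assume Setting~\ref{s:sde} with $\tau=m^{-n^*}$. Let $f,g$ be $L$-Lipschitz and bounded by $L$, and let $f_\varepsilon,g_\varepsilon$ be continuous and uniformly within $\varepsilon$ of them. Let $u$ solve \eqref{e:sfpe} with $T=1$.

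For $0\le\ell\le n$ and $t\in[0,1]$, let $Y^\ell_t(x)$ be the value at time $m^{-\ell}\lfloor m^\ell t\rfloor$ of
\begin{itemize}
\item the Euler scheme started at $x$ and driven by $W$, with step size $m^{-\ell}$ and coefficients $\mu_{\varepsilon_\ell},\sigma_{\varepsilon_\ell}$, if $\ell<n^*$;
\item the process $\hat X^{x,\varepsilon_\ell}$, if $\ell\ge n^*$.
\end{itemize}
For $t<0$ put $Y^\ell_t(x)=x$. Let $\mathfrak t$ be uniform on $[0,1]$ and independent of these processes. Take independent copies of all these objects, indexed by $\theta\in\bigcup_{j\in\N}\Z^j$. For $t\ge0$ and $1\le j\le n$ define $U^\theta_0=0$ and
\begin{equation}\label{e:mlp}
\begin{split}
G^{\theta,\theta'}_\ell(t,x)&=g_{\varepsilon_\ell}\bigl(Y^{\ell,\theta}_{1-t}(x)\bigr)+\one_{\{t+\mathfrak t^\theta\le1\}}\,f_{\varepsilon_\ell}\bigl(U^{\theta'}_\ell(t+\mathfrak t^\theta,Y^{\ell,\theta}_{\mathfrak t^\theta}(x))\bigr),\\
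U^\theta_j&=\sum_{\ell=0}^{j-1}\frac1{m^{j-\ell}}\sum_{i=1}^{m^{j-\ell}}\Bigl[G_\ell^{(\theta,\ell,i),(\theta,\ell,i)}-\one_{\{\ell\ge1\}}G_{\ell-1}^{(\theta,\ell,i),(\theta,-\ell,i)}\Bigr].
\end{split}
\end{equation}
\end{setting}

In this setting $|u|\le2L$, and $u(t,\cdot)$ is $C$-Lipschitz by \eqref{e:comp}. The Markov property also gives $|u(t,x)-\E u(s,X^x_{s-t})|\le L(s-t)$ for $t\le s$. Together with \eqref{e:short}, this shows
\begin{equation}\label{e:reg}
|u(t,x)-u(s,y)|\le C(|t-s|^{1/2}+\|x-y\|).
\end{equation}

\begin{lemma}\label{l:mlp}
Assume Setting~\ref{s:mlp}. Then for all $t\in[0,1]$, $x\in\R^d$,
\[
\|U^0_n(t,x)-u(t,x)\|_2\le Cd^\eta m^{(2\kappa-1/2)n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:mlp}]
We first show that
\begin{equation}\label{e:level}
\|Y^\ell_t(x)-\hat X^x_t\|_2\le C\varepsilon_\ell .
\end{equation}
For $\ell<n^*$ both vectors are within $C\varepsilon_\ell$ of $X^x_t$, by Lemma~\ref{l:close}, Lemma~\ref{l:local}(v), \eqref{e:short}, and Theorem~\ref{t:sde}(i). For $\ell\ge n^*$ the times $t$ and $m^{-\ell}\lfloor m^\ell t\rfloor$ lie in the same interval $[i\tau,(i+1)\tau)$. Rounding the time then changes $\hat X^x$ by at most $L\varepsilon_\ell$ in $L^2$, and Theorem~\ref{t:sde}(i) gives \eqref{e:level}.

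Consider the reference variable
\[
G=g(\hat X^x_{1-t})+\one_{\{t+\mathfrak t\le1\}}f(u(t+\mathfrak t,\hat X^x_{\mathfrak t})).
\]
It is bounded by $2L$. Theorem~\ref{t:sde}(ii), \eqref{e:sfpe}, and \eqref{e:reg} give $|\E G-u(t,x)|\le A\varepsilon_n$ with $A=Cd^\eta m^{\kappa n}\ge1$.

By induction, the fields $U^\theta_\ell$ are identically distributed for fixed $\ell$, and $U^\theta_\ell$ depends only on copies whose index strictly extends $\theta$. So the summands in \eqref{e:mlp} are independent, and each inner field is independent of its argument. Let $e_\ell(t)=\sup_{s\in[t,1],x}\|U^0_\ell(s,x)-u(s,x)\|_2$. By \eqref{e:reg} and \eqref{e:level}, every $G_\ell$ in \eqref{e:mlp} is within
\[
b_\ell(t)=C\varepsilon_\ell+L\Bigl(\int_t^1e_\ell(s)^2ds\Bigr)^{1/2}
\]
in $L^2$ of the copy of $G$ with the same first index. The means telescope to $\E U^0_j=\E G_{j-1}$. Adding the bias and the standard deviations, we obtain for $1\le j\le n$ that
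\begin{align*}
e_j&\le A\varepsilon_n+b_{j-1}+m^{-j/2}(2L+b_0)+\sum_{\ell=1}^{j-1}m^{(\ell-j)/2}(b_\ell+b_{\ell-1})\\
&\le m^{-j/2}\Bigl[A+2L+2\sqrt m\sum_{\ell<j}m^{\ell/2}b_\ell\Bigr].
\end{align*}

Let $\lambda=2mL^2$ and $E_j=m^{j/2}\sup_te^{-\lambda(1-t)}e_j(t)$. Then
\[
e^{-\lambda(1-t)}m^{\ell/2}b_\ell(t)\le C+\frac{E_\ell}{2\sqrt m},\qquad\text{so}\qquad E_j\le A+2L+\sum_{\ell<j}(2C\sqrt m+E_\ell).
\]
Since $E_0\le2L$ and $m$ depends only on $\kappa$, induction gives $E_n\le CA2^n$. The claim follows from $2\le m^\kappa$.
\end{proof}

\subsection{Complexity analysis}

\begin{lemma}\label{l:cost}
Assume Setting~\ref{s:mlp}, and let $r,r_g,\gamma$ be as in Setting~\ref{s:main}. Let $\mathfrak c\ge1$, and suppose that evaluating $(\mu_\varepsilon,\sigma_\varepsilon)$, $g_\varepsilon$, and $f_\varepsilon$ costs at most $\mathfrak c\varepsilon^{-r}$, $\mathfrak c\varepsilon^{-r_g}$, and $\mathfrak c\varepsilon^{-1}$, respectively. Then for every $\zeta\in(0,1)$ there is a choice of $n\le C\ln(2d/\zeta)$ for which the error in Lemma~\ref{l:mlp} is at most $\zeta$ and one value of $U^0_n$ costs at most
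\begin{equation}\label{e:cost}
C\mathfrak cd^\eta\zeta^{-\gamma_\kappa},\qquad\text{where }\gamma_\kappa=\frac{\gamma+4\kappa}{1-4\kappa}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:cost}]
One step of either scheme uses at most $Cd^\eta m^{\kappa n}$ evaluations, draws, and operations. Apart from recursive calls, a summand of level $\ell$ in \eqref{e:mlp} therefore costs at most
\begin{equation}\label{e:cl}
c_\ell=C\mathfrak cd^\eta\bigl(m^\ell+\varepsilon_\ell^{-r_g}+m^{\kappa n+\min\{\ell,n^*\}}\varepsilon_\ell^{-r}\bigr).
\end{equation}
For $z=\ell/n\in[0,1]$ we have $2-2z+r_gz\le\max\{2,r_g\}$ and
\[
2-2z+2\min\{z,\tfrac23\}+rz\le\max\{2+\tfrac{2r}3,\ r+\tfrac43\},
\]
as one sees by checking $z=0,\frac23,1$. Hence $c_\ell m^{n-\ell}\le\mathfrak C:=C\mathfrak cd^\eta m^{(\gamma/2+\kappa)n}$.

The effort $\mathcal C_j$ for $U^\theta_j$ satisfies $\mathcal C_{-1}=\mathcal C_0=0$ and
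\begin{equation}\label{e:rec}
\mathcal C_j\le\sum_{\ell<j}m^{j-\ell}(c_\ell+\mathcal C_\ell+\mathcal C_{\ell-1}).
\end{equation}
Thus $m^{n-j}\mathcal C_j\le\sum_{\ell<j}(\mathfrak C+2m^{n-\ell}\mathcal C_\ell)$, and induction gives
\[
\mathcal C_n\le3^n\mathfrak C\le C\mathfrak cd^\eta m^{(\gamma/2+2\kappa)n}.
\]
Now take the least $n$ for which the bound in Lemma~\ref{l:mlp} is at most $\zeta$.
\end{proof}

The following lemma reduces Setting~\ref{s:main} to bounded data.

\begin{lemma}\label{l:red}
Assume Setting~\ref{s:main}, and let $\kappa\in(0,\frac18]$, $d\in\N$, $\epsilon\in(0,1)$. There is $R$ with $\max\{1,\mathbf k\}\le R\le Cd^\eta\epsilon^{-\kappa}$ for which the following holds. Put $b=d^cR$, $\mathfrak b=(3b)^{c+1}$, $L_0=(2c+cT)e^{cT}$, and
\begin{gather*}
\mu(x)=\frac{T\mu^d(\pi_R(bx))}b,\qquad\sigma(x)=\frac{\sqrt T\sigma^d(\pi_R(bx))}b,\\
g(x)=\frac{g^d(\pi_R(bx))}{\mathfrak b},\qquad\tilde f(w)=\frac{Tf(\mathfrak b\,\pi_{L_0}w)}{\mathfrak b}.
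\end{gather*}
These functions are $L$-Lipschitz and bounded by $L$, where $L$ depends only on $c$ and $T$. The corresponding solution $u$ on the time interval $[0,1]$ satisfies
\[
|u^d(t,x)-\mathfrak b\,u(t/T,x/b)|\le\epsilon/2\qquad\text{on }[0,T]\times[-\mathbf k,\mathbf k]^d .
\]
The same formulas, applied to $\mu^d_{\varepsilon'},\sigma^d_{\varepsilon'},g^d_{\varepsilon'}$ with $\varepsilon'=\varepsilon/(c(1+T)(2b)^c)$, give functions uniformly within $\varepsilon$ of $\mu,\sigma,g$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:red}]
The bounds on the data and on their approximations follow from $d^c\le b$, $\|\pi_R(\cdot)\|\le b$, and the fact that $\pi_R$ is $1$-Lipschitz. In particular $|g|\le2c$.

Let $\tilde u,\tilde X$ correspond to $f$, $g^d\circ\pi_R$, $\mu^d\circ\pi_R$, $\sigma^d\circ\pi_R$, and let $X$ correspond to $\mu^d,\sigma^d$. For $x\in[-\mathbf k,\mathbf k]^d$ and $q\ge2$, the Burkholder--Davis--Gundy and Gronwall inequalities bound $\sup_t\|X^x_t\|$ and $\sup_t\|\tilde X^x_t\|$ in $L^q$ by $C_qd^c$. The two processes agree until they leave $[-R,R]^d$. Hence \eqref{e:comp} and the Cauchy--Schwarz and Markov inequalities give
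\[
|u^d(t,x)-\tilde u(t,x)|\le Cd^\eta(C_qd^c/R)^{q/2}.
\]
With $q=2/\kappa$, this is at most $\epsilon/2$ for some $R$ of the stated size.

The function $\tilde u(Tt,bx)/\mathfrak b$ solves \eqref{e:sfpe} on $[0,1]$ with the data $\mu,\sigma,g$ and the nonlinearity $Tf(\mathfrak b\,\cdot)/\mathfrak b$. By Gronwall's inequality it is bounded by $L_0$. Thus it also solves the equation with $\tilde f$, and it equals $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mlp}]
We use Setting~\ref{s:mlp} with the data of Lemma~\ref{l:red} and $f_\varepsilon=\tilde f$. Then we can take $\mathfrak c=Cd^\eta b^{c\max\{r,r_g\}}$. Let $\zeta=\epsilon/(C'\mathfrak b)$ with a large constant $C'$, and cho1ose $n$ by Lemma~\ref{l:cost}. Put
\[
h=\lceil d\zeta^{-2}\rceil^{-1},\qquad\mathcal Q=[0,1]\times[-1,1]^d,\qquad S=\mathcal Q\cap\tfrac h{2d+3}\Z^{d+1}.
\]
By \eqref{e:reg},
\begin{equation}\label{e:grid}
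|u(z)-u(z')|\le C\zeta\quad\text{if }z,z'\in\mathcal Q\text{ differ by at most }h\text{ in each coordinate.}
\end{equation}

We apply the median trick \cite{JVV}. Let $J=\lceil\max\{\mathfrak p,\log_4|S|\}\rceil\le Cd\ln(2d/\zeta)$, and let $U^{\rm med}$ be the pointwise median of $2J-1$ independent copies of $U^0_n$. If the median has an error larger than $\lambda$, then so do at least $J$ copies. Therefore
\[
\mathbb P\Bigl(\max_S|U^{\rm med}-u|>\lambda\Bigr)\le|S|\,4^J(\zeta/\lambda)^{2J}\le(4\zeta/\lambda)^{2J}.
\]
Integrating this tail bound yields
\begin{equation}\label{e:med}
\Bigl\|\max_S|U^{\rm med}-u|\Bigr\|_{\mathfrak p}\le8\zeta .
\end{equation}

Let $\mathcal U(t,x)=\mathfrak b\,U^{\rm med}(z)$, where $z\in S$ is obtained by rounding $(t/T,x/b)$. For large $C'$, the error bound follows from Lemma~\ref{l:red}, \eqref{e:grid}, and \eqref{e:med}. Since $b\le Cd^\eta\epsilon^{-\kappa}$, the bound \eqref{e:cost} shows that the effort is, up to logarithmic factors, at most
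\begin{equation}\label{e:final}
Cd^\eta\epsilon^{-\kappa c\max\{r,r_g\}-(1+\kappa(c+1))\gamma_\kappa}.
\end{equation}
The exponent tends to $-\gamma$ as $\kappa\to0$, so it suffices to choose $\kappa$ small.
\end{proof}

\section{DNNs}\label{sec:dnn}

If Monte Carlo samples are placed side by side in a network, their number enters $\mathcal P$ quadratically. We therefore evaluate them one after another.

\subsection{DNN approximation of programs}
A \emph{program with $w$ registers} maps its input affinely into $\R^w$, executes finitely many instructions, and returns an affine function of the registers. There are three kinds of instructions:
\begin{enumerate}[(a)]
\item apply an affine map $\R^w\to\R^w$ (length $0$);
\item replace one register $y$ by $y^+$ (length $1$);
\item for some $\Phi\in\mathbf N$ with scalar output, overwrite one register by the value of $\mathcal R(\Phi)$ at some of the registers (length $\mathcal P(\Phi)$).
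\end{enumerate}
The length of a program is the sum of the lengths of its instructions.

With a bounded number of extra registers, a maximum or minimum of two registers has length $1$. Hence a median of $J$ registers has length at most $J^2$, by sorting. A continuous piecewise linear function on $\R$ with $J$ breakpoints has length $J$.

\begin{lemma}\label{l:prog}
Assume Setting~\ref{s:dnn}. A program with $w$ registers and length $\Lambda$ is a locally uniform limit of realizations of networks with at most $C_aw^2(\Lambda+1)$ parameters, provided its input dimension is at most $w$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:prog}]
Locally uniform convergence of continuous maps is preserved under composition. We may thus replace every instruction (b) by an instruction (c) of bounded length.

Let $a'(y_0)\ne0$. Then $\nu(a(y_0+y/\nu)-a(y_0))/a'(y_0)\to y$ locally uniformly as $\nu\to\infty$. So one neuron carries a register through one layer, with arbitrarily small error.

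Insert a layer of $w$ such neurons at the start and after each instruction (c). Realize an instruction (c) with dimensions $(k_0,\dots,k_{H+1})$ by the hidden layers of $\Phi$, each extended by $w$ such neurons. Instructions (a) are absorbed into the adjacent affine maps. The number of parameters between two consecutive inserted layers is at most
\[
\sum_{i=1}^{H+1}(k_i+w)(k_{i-1}+w+1)\le(w+1)^2\,\mathcal P(\Phi).
\]
Summing over the instructions proves the lemma.
\end{proof}

\subsection{Representation of MLP approximations}

\begin{lemma}\label{l:rep}
Assume Settings~\ref{s:dnn} and~\ref{s:mlp}. Suppose that the entries of $(\mu_\varepsilon,\sigma_\varepsilon)$, the function $g_\varepsilon$, and the function $f_\varepsilon$ are programs with $Cd$ registers and lengths at most $\mathfrak c\varepsilon^{-r}$, $\mathfrak c\varepsilon^{-r_g}$, and $\mathfrak c\varepsilon^{-1}$, respectively. Let $n$ be chosen as in Lemma~\ref{l:cost}, and let $S\subseteq[0,1]\times\R^d$ be finite. Then every realization of $U^0_n$ agrees on $S$ with a program which has at most $Cnd^2$ registers and whose length is bounded by \eqref{e:cost}.
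\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:rep}]
Fix all random variables. The Brownian increments, the vectors $Z$, the quadrature nodes and weights, and the times $\mathfrak t^\theta$ become constants. A step of either scheme then consists of affine maps and evaluations of coefficients. So $Cd^2$ registers suffice to generate the values $y_i=Y^\ell_{im^{-\ell}}(x)$, $0\le i\le m^\ell$, in order. For $\ell\ge n^*$, the values between multiples of $\tau$ need no further evaluations.

The vector $Y^\ell_{\mathfrak t}(x)$ is a fixed one of the $y_i$, and
\[
Y^\ell_{1-t}(x)=x+\sum_{i=1}^{m^\ell}\one_{\{t\le1-im^{-\ell}\}}(y_i-y_{i-1}).
\]
Hence the only other non-affine operations in \eqref{e:mlp} are products $\one_{\{t\le t_0\}}y$ with a constant $t_0$. As the input ranges over $S$, each of them receives only finitely many arguments $(t,y)$. On these arguments, for sufficiently large $M$,
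\[
\one_{\{t\le t_0\}}y=\bigl(y-M(t-t_0)^+\bigr)^+-\bigl(-y-M(t-t_0)^+\bigr)^+,
\]
which has length $3$. A summand of level $\ell$ needs at most $Cdm^\ell$ such products.

Compute the summands of \eqref{e:mlp} successively and add each to a running total. Every depth of the recursion uses its own $Cd^2$ registers, which are reused by all calls at that depth. The lengths satisfy \eqref{e:cl} and \eqref{e:rec}, so the proof of Lemma~\ref{l:cost} applies.
\end{proof}

\section{DNN approximations for PDEs}\label{sec:pde}

Rounding to a grid is discontinuous, so a network cannot perform it everywhere. We remove the exceptional regions by a median, as in \cite{LSYZ}. To keep the cost polynomial in $d$, we use the diagonally shifted grids known from Kolmogorov's superposition theorem.

\begin{proof}[Proof of Theorem~\ref{t:dnn}]
We use the objects from the proof of Theorem~\ref{t:mlp} with $\mathfrak p=2$, except that $f_\varepsilon$ is now a piecewise linear interpolant of $\tilde f$. Since $\tilde f$ is constant on each side of $[-L_0,L_0]$, at most $C/\varepsilon$ breakpoints suffice. The map $\pi_R$ has length $2d$. Thus Lemma~\ref{l:rep} applies with $\mathfrak c=Cd^\eta b^{c\max\{r,r_g\}}$.

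By \eqref{e:med}, some realization satisfies $\max_S|U^{\rm med}-u|\le8\zeta$. Run the $2J-1$ corresponding programs in turn and take their median. This gives a program $\mathsf F$ with $|\mathsf F-u|\le8\zeta$ on $S$.

For $j\in\{0,\dots,2d+2\}$ let $\mathsf L_j=h(\Z+\frac j{2d+3})$. Let $\mathsf E_j$ be the union of the open intervals of length $h/(2d+3)$ centered at the points of $\mathsf L_j+h/2$. The sets $\mathsf E_j$ are pairwise disjoint. There is a continuous piecewise linear function with at most $C/h$ breakpoints which maps each point of $[-1,1]\setminus\mathsf E_j$ to the nearest point of $\mathsf L_j$. Let $\chi_j$ apply this function to all $d+1$ coordinates and then clip the result to $\mathcal Q$.

Fix $z\in\mathcal Q$. Each coordinate of $z$ lies in at most one $\mathsf E_j$. So for at least $d+2$ of the $2d+3$ indices, $\chi_j(z)$ lies in $S$ and differs from $z$ by at most $h$ in each coordinate. For these indices, \eqref{e:grid} gives $|\mathsf F(\chi_j(z))-u(z)|\le C\zeta$. Consequently, the program
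\[
z\mapsto\operatorname{median}\bigl(\mathsf F(\chi_0(z)),\dots,\mathsf F(\chi_{2d+2}(z))\bigr)
\]
is within $C\zeta$ of $u$ on all of $\mathcal Q$.

This program has at most $Cd^2\ln(2d/\zeta)$ registers. Since $\gamma_\kappa\ge2$, its length is at most
\[
Cd\bigl(J\mathfrak cd^\eta\zeta^{-\gamma_\kappa}+J^2+d/h\bigr)\le C\mathfrak cd^\eta\zeta^{-\gamma_\kappa}\ln^2(2d/\zeta).
\]
By Lemma~\ref{l:prog}, it is approximated within $\zeta$ on $\mathcal Q$ by a network whose number of parameters is bounded by \eqref{e:final}, up to logarithmic factors. Precomposing with $(t,x)\mapsto(t/T,x/b)$ and multiplying by $\mathfrak b$ does not change that number. By Lemma~\ref{l:red}, the resulting network $\Psi$ has error at most $\epsilon/2+C\mathfrak b\zeta\le\epsilon$ when $C'$ is large. Choosing $\kappa$ small completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AJKP} J. Ackermann, A. Jentzen, B. Kuckuck, J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876.
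\bibitem{AJK} A. Alfonsi, B. Jourdain, A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. \emph{Electron. J. Probab.} 20 (2015).
\bibitem{BHJ} C. Beck, M. Hutzenthaler, A. Jentzen. On nonlinear Feynman--Kac formulas for viscosity solutions of semilinear parabolic partial differential equations. \emph{Stoch. Dyn.} 21 (2021).
\bibitem{BDFJK} T. Beretti, T. Do, A. Fern\'andez-Hern\'andez, A. Jentzen, B. Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687.
\bibitem{BCLPZ} L. Beznea, I. Cimpean, O. Lupascu-Stamate, I. Popescu, A. Zarnescu. From Monte Carlo to neural networks approximations of boundary value problems. arXiv:2209.01432.
\bibitem{CHW} P. A. Cioica-Licht, M. Hutzenthaler, P. T. Werner. Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations. arXiv:2205.14398.
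\bibitem{CM} A. Cohen, G. Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3 (2017).
\bibitem{Davie} A. M. Davie. KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}, Springer, 2014.
\bibitem{EMZ} R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48 (2020).
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).
\bibitem{GGJKS} L. Gonon, P. Grohs, A. Jentzen, D. Kofler, D. \v{S}i\v{s}ka. Uniform error estimates for artificial neural network approximations for heat equations. arXiv:1911.09647.
\bibitem{HJKN} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen. Multilevel Picard approximations for high-dimensional semilinear second-order PDEs with Lipschitz nonlinearities. arXiv:2009.02484.
\bibitem{HJKN2} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. arXiv:1901.10854.
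\bibitem{HJKNW} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. arXiv:1807.01212.
\bibitem{HN} M. Hutzenthaler, T. A. Nguyen. Multilevel Picard approximations for high-dimensional decoupled forward-backward stochastic differential equations. arXiv:2204.08511.
\bibitem{Jacot} A. Jacot. Polynomial speedup in diffusion models with the multilevel Euler--Maruyama method. arXiv:2603.24594.
\bibitem{JVV} M. R. Jerrum, L. G. Valiant, V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43 (1986).
\bibitem{KK} K. Kleinberg, T. Kruse. Walk-on-spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing. arXiv:2608.09494.
\bibitem{LW} T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10 (1982).
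\bibitem{LS} R. S. Liptser, A. N. Shiryaev. \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021).
\bibitem{MS} I. Mukhammadiev, D. Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626.
\bibitem{NN} A. Neufeld, T. A. Nguyen. Multilevel Picard approximations and deep neural networks with ReLU, leaky ReLU, and softplus activation overcome the curse of dimensionality when approximating semilinear parabolic partial differential equations in $L^p$-sense. arXiv:2409.20431.
\bibitem{SV} T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15 (2009).
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
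\bibitem{ZLZ} S. Zhang, J. Lu, H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.} 25 (2024).
\end{thebibliography}

\end{document}
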